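# Stochastic LQ Control without Attainability: The Sharp Order of Complementary Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider infinite-horizon stochastic linear–quadratic (LQ) problems with indefinite costs, assuming that the system is mean-square stabilizable and that the associated semidefinite program (SDP) is feasible. Yao, Zhang and Zhou related the existence of optimal controls to complementary duality of this SDP. We extend their theorem to all such problems, whether or not the infimum is attained. A problem is attainable to order $q$ if a cost within $\delta$ of the infimum can be reached with energy $O(\delta^{1-q})$. This is equivalent to complementary duality of order $q$, and to convergence of the regularized Riccati solutions at the rate $\epsilon^{1/q}$. Order one is ordinary attainability. Our main result determines the least order $\kappa(n,r)$ that is valid for all these problems with state dimension $n$ and noise rank at most $r$. It equals $2^n$ for $n\le 3r+2$, but for fixed $r$ it grows only like $n^{r+1}$. The same exponent bounds the loss of a suitably regularized feedback designed from inexact data.

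**Key words:** stochastic LQ control, semidefinite programming, complementary duality, mean-square stability, Hölder error bound.

**AMS subject classification:** 93E20, 90C22, 49N10, 93D15.

## 1 Introduction

The subject of this paper is the problem

$$
\begin{array}{lll}
\text{(LQ)}&\min & J(x_0,u):=\mathbb E\displaystyle\int_0^\infty z(t)^TMz(t)\,dt,\qquad z=\begin{bmatrix}u\\x\end{bmatrix},\\[2mm]
&\text{s.t.}& dx=(Ax+Bu)\,dt+\displaystyle\sum_{j=1}^d(C_jx+D_ju)\,dW_j,\qquad x(0)=x_0\in\mathbb R^n .
\end{array}
$$

The control $u$ is an adapted $\mathbb R^m$-valued process, and $W$ is a standard $d$-dimensional Brownian motion. All matrices are constant. The weight $M$ is symmetric and may be indefinite.

For $d=1$ and $M=\operatorname{diag}(R,Q)$, Yao, Zhang and Zhou [15], following Ait Rami and Zhou [2], analyzed (LQ) through a primal–dual pair of SDPs. They assume that the system is stabilizable and that the primal SDP is feasible, and we keep both assumptions. Their main result [15, Theorem 5.1] is a chain of implications. A feasible solution of the generalized Riccati equation with a stabilizing gain gives complementary SDP solutions. Complementary solutions with a nonsingular state block give an optimal feedback. Attainability gives back a solution of the Riccati equation.

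They asked whether the SDP can miss an optimal control. Attainability was later characterized by stabilizing Riccati solutions, by Ait Rami, Zhou and Moore [3] and in final form by Sun and Yong [13, Theorem 4.3]. From this characterization one can deduce that the SDP succeeds whenever (LQ) is attainable at every initial state.

These results leave aside the problems whose infimum is not attained. For those, [15, §7] replaces $M$ by $M+\epsilon I$ and proves convergence of the values, without a rate. A recent counterpart for finite horizons and random coefficients is [16]. For deterministic systems, fractional powers $\epsilon^{1/(2k)}$ are familiar from cheap control [8].

For stochastic systems, the general tool is Sturm's error bound for linear matrix inequalities [12]; see [9, 10] for recent developments. Its exponent is $2^{-\sigma}$, where the singularity degree $\sigma$ of a general inequality can be almost as large as its size. Here the size is $m+n$, so the resulting a priori guarantee is exponentially poor however little noise is present.

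We determine the exact worst case. It depends on the *noise rank* $r$, which for one Brownian motion is the rank of $[D_1\ C_1]$; the general definition is in §2.3. Put

$$
\kappa(n,r):=\begin{cases}2^n,& n\le 3r+2,\\[1mm] 2^{2r+1}\displaystyle\prod_{i=0}^{r}\Big\lfloor \frac{n-r+i}{r+1}\Big\rfloor,& n>3r+2.\end{cases}\tag{1}
$$

We attach an order $q\ge1$ to each of three properties: attainability, solvability by Riccati equations, and complementary duality. Under the two assumptions above, we prove the following.

- The three properties are equivalent at each order. At order one they amount to exact attainability and exact complementarity.
- They always hold at order $\kappa(n,r)$, for any numbers of controls and Brownian motions.
- For every $n$ and $r$, they fail at all smaller orders for some problem with $n$ states, one Brownian motion, and noise rank at most $r$.

The first item is a consequence of convex duality. We claim no novelty for its order-one case, or for the deterministic value $\kappa(n,0)=2n$. The contribution is the stochastic upper bound and the matching examples. In particular, the worst-case order is polynomial in $n$ when the noise rank is fixed.

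Section 2 fixes the assumptions and notation. Section 3 relates dual matrices to stability, and §4 proves the equivalences. The upper bound is proved in §5. The main theorem is assembled in §6, and the extremal examples are given in §7. Section 8 treats the regularized feedback, with exact and with inexact data, and §9 concludes.

## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The pseudo-inverse of $Y$ is $Y^+$. The letter $c$ denotes positive constants that may depend on the problem data, but not on the small parameters.

### 2.1 Regularity Conditions

Put $E=[0\ \ I]$, $H=[B\ \ A]$ and $G_j=[D_j\ \ C_j]$. The dynamics become

$$x=Ez,\qquad dx=Hz\,dt+\sum_jG_jz\,dW_j .$$

Define the mutually adjoint maps

$$
\Lambda(P)=E^TPH+H^TPE+\sum_jG_j^TPG_j,\qquad \Lambda^*(Z)=EZH^T+HZE^T+\sum_jG_jZG_j^T .
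$$

A *feedback* is a matrix $T$ with $ET=I$, used as $z=Tx$. Thus $T=\left[\begin{smallmatrix}K\\ I\end{smallmatrix}\right]$ represents $u=Kx$. The second moments of the closed loop evolve by the generator

$$\mathcal A_T(Y):=\Lambda^*(TYT^T),$$

so $e^{t\mathcal A_T}$ preserves positive semidefiniteness. The feedback is *stabilizing* if $e^{t\mathcal A_T}\to0$. By the standard Lyapunov criterion [2, 13], each of the following is equivalent to this:

- all closed-loop trajectories are square integrable;
- $\mathcal A_T(Y)\prec0$ for some $Y\succ0$.

In that case $-\mathcal A_T^{-1}=\int_0^\infty e^{t\mathcal A_T}dt$ also preserves positive semidefiniteness.

**Definition 2.1** A control is *admissible* at $x_0$ if its *energy* $\mathbb E\int_0^\infty|z|^2dt$ is finite. The infimum of $J(x_0,\cdot)$ over admissible controls is $J^*(x_0)$. The problem is *attainable* if this infimum is achieved for every $x_0$.

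This is the convention of [13]. The slightly wider class of controls in [15] gives the same value and the same notion of attainability; see the end of §4.

### 2.2 Semidefinite Programming

Let $\mathcal L(P)=M+\Lambda(P)$. The SDPs of [15] are

$$
\text{(P)}\quad\max\{\operatorname{tr}P:\ \mathcal L(P)\succeq0\},\qquad\quad \text{(D)}\quad\min\{\langle M,Z\rangle:\ \Lambda^*(Z)=-I,\ Z\succeq0\}.
$$

**Standing assumptions.** *A stabilizing feedback exists, and (P) is feasible.*

Problem (D) is then strictly feasible. Indeed, take a stabilizing $T$ and a small $t>0$, solve $\mathcal A_T(Y)=-I-t\Lambda^*(I)$, and put $Z=TYT^T+tI$. We shall use the fact that two strictly feasible dual SDPs have complementary optimal solutions [14].

Dual matrices can be read as second moments, as in the deterministic theory [4]. The *Gramian* of an admissible control is $\Gamma=\mathbb E\int_0^\infty zz^Tdt$, and its trace is the energy. By Itô's formula, $\mathbb E\,xx^T$ has derivative $\Lambda^*(\mathbb E\,zz^T)$. Both functions are integrable, so $\mathbb E\,xx^T\to0$. Hence

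$$
\Lambda^*(\Gamma)=-x_0x_0^T,\qquad J(x_0,u)=x_0^TPx_0+\langle\mathcal L(P),\Gamma\rangle\quad\text{for every symmetric }P.\tag{2}
$$

### 2.3 Noise Rank

**Definition 2.2** The *noise rank* is

$$
\min_{\mathcal U}\Big\{\operatorname{codim}\mathcal U+\dim\sum_jG_j\,\mathcal U\Big\},\tag{3}
$$

where $\mathcal U$ ranges over the subspaces of the common domain of the $G_j$.

This is the noncommutative rank of the span of the $G_j$ [6], although we use only the definition. For $d=1$ it equals $\operatorname{rank}G_1$. In general it is at most $\operatorname{rank}[G_1\ \cdots\ G_d]\le n$.

**Lemma 2.3** Let $f(k)=\max\{1,2k\}$. For integers $n,r\ge0$,

$$
\kappa(n,r)=\max\Big\{2^s\prod_{i=0}^sf(k_i):\ 0\le s\le r,\ \ k_i\in\mathbb Z_{\ge0},\ \ s+\sum_{i=0}^sk_i=n\Big\}.\tag{4}
$$

If $n\ge1$, some maximizer has all $k_i\ge1$. Moreover, $\kappa$ is nondecreasing in both arguments, and

$$
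f(n)\le\kappa(n,r),\qquad 2f(k)\,\kappa(n-k-1,r-1)\le\kappa(n,r)\quad(0\le k<n,\ r\ge1).\tag{5}
$$

**Proof.** The case $n=0$ is trivial. We have $f(k)\le2^k$, with equality for $k\le2$, so the maximum is at most $2^n$. If $1\le n\le3r+2$, then $s=\min\{r,\lfloor (n-1)/2\rfloor\}$ satisfies $2s+1\le n\le3s+2$. We can therefore take all $k_i\in\{1,2\}$, which gives $2^n$.

Let $n>3r+2$. Every choice in (4) then has a part $k\ge3$. If $s<r$, replace this part by the two parts $k-2$ and $1$, and increase $s$ by one. The objective does not decrease, because $8(k-2)\ge2k$. So we may assume $s=r$. Likewise, a pair of parts $(0,k)$ with $k\ge3$ may be replaced by $(1,k-1)$. With all parts positive, the objective is $2^{2r+1}\prod k_i$. It is largest when the parts differ by at most one, which gives (1).

Monotonicity and (5) follow from (4). For the last inequality, append the part $k$ to a maximizer for $(n-k-1,r-1)$. □

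## 3 Stability

In this section $E,H,G_j:\mathbb R^\nu\to\mathbb R^n$ are arbitrary linear maps with $E$ onto. This generality is needed in §5. The first lemma builds on the construction of a feedback from a dual solution in [15, Theorem 3.4].

**Lemma 3.1** Let $Z\succeq0$ and $Y=EZE^T$.

(i) There is a feedback $T$ with $TY=ZE^T$, $\ TYT^T\preceq Z$ and $\mathcal A_T(Y)\preceq\Lambda^*(Z)$.

(ii) If $\Lambda^*(Z)\preceq0$, then $\operatorname{range}(G_jZ)\subseteq\operatorname{range}Y$ for all $j$.

(iii) If $\Lambda^*(Z)\prec0$, then $Y\succ0$ and $T=ZE^TY^{-1}$ is stabilizing.

(iv) If $\Lambda^*(Z)=-I$, then the Gramian of this feedback from any unit vector $x_0$ satisfies $\Gamma\preceq Z$.

**Proof.** Note that $\ker Y=\ker ZE^T$. Hence $T=ZE^TY^++E^+(I-YY^+)$ satisfies $ET=I$ and $TY=ZE^T$. The matrix

$$Z_1=Z-TYT^T=Z-ZE^TY^+EZ$$

is a Schur complement of a positive semidefinite matrix, so $Z_1\succeq0$. Also $EZ_1=0$. Thus $\Lambda^*(Z_1)=\sum_jG_jZ_1G_j^T\succeq0$, which proves (i).

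For $v\in\ker Y$ we have $v^T\Lambda^*(Z)v=\sum_j|Z^{1/2}G_j^Tv|^2$. This gives (ii), and also $Y\succ0$ in (iii). Stability follows from $\mathcal A_T(Y)\prec0$.

In (iv), $\Gamma=TY_0T^T$, where $\mathcal A_T(Y_0)=-x_0x_0^T\succeq-I\succeq\mathcal A_T(Y)$. Therefore $Y_0\preceq Y$, and $\Gamma\preceq Z$. □

The next lemma couples a loop that has bounded second moments with a stable loop driven by the same noise.

**Lemma 3.2** Suppose that a stabilizing feedback exists. Let $Z\succeq0$, $\Lambda^*(Z)\preceq0$ and $Y=EZE^T$. There is a constant $c$ such that

$$\|XY^{1/2}\|_F\le c\,\|\Lambda(X)Z^{1/2}\|_F\qquad\text{for all symmetric }X.$$

**Proof.** Let $T_0$ be stabilizing, and let $T$ be as in Lemma 3.1(i). Let $\Phi_0$ and $\Phi$ be the fundamental matrices of the two closed loops, and put $\Psi=\Phi Y^{1/2}$. Since $\mathcal A_T(Y)\preceq0$,

$$\mathbb E\,\Psi(t)\Psi(t)^T=e^{t\mathcal A_T}Y\preceq Y .$$

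Together with $TYT^T\preceq Z$, this gives $\mathbb E\|\Lambda(X)T\Psi(t)\|_F^2\le\|\Lambda(X)Z^{1/2}\|_F^2$. By Itô's formula,

$$\frac d{dt}\,\mathbb E[\Phi_0^TX\Psi]=\mathbb E[\Phi_0^TT_0^T\Lambda(X)T\Psi].$$

The expectation on the left starts at $XY^{1/2}$. It tends to zero, because $\mathbb E\|\Phi_0(t)\|_F^2$ decays exponentially. Integration and the Cauchy–Schwarz inequality give the claim, with $c=\|T_0\|\int_0^\infty(\mathbb E\|\Phi_0\|_F^2)^{1/2}dt$. □

## 4 Optimality

Let (LQ$_\epsilon$) be the problem with weight $M+\epsilon I$. The following facts are essentially contained in [2, 15]. We include a proof for the present setting.

**Proposition 4.1** For each $\epsilon>0$, the inequality $\mathcal L(P)+\epsilon I\succeq0$ has a greatest solution $P_\epsilon$. The value of (LQ$_\epsilon$) is $x_0^TP_\epsilon x_0$, and it is attained by a stabilizing feedback $T_\epsilon$ with

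$$(\mathcal L(P_\epsilon)+\epsilon I)\,T_\epsilon=0.\tag{6}$$

As $\epsilon\downarrow0$, the matrices $P_\epsilon$ decrease to the greatest feasible solution $P^*$ of (P), and $J^*(x_0)=x_0^TP^*x_0$. With $N:=\mathcal L(P^*)\succeq0$,

$$\operatorname{tr}(P_\epsilon-P^*)=\min\{\langle N,Z\rangle+\epsilon\operatorname{tr}Z:\ Z\text{ feasible for (D)}\}.\tag{7}$$

**Proof.** Both SDPs for (LQ$_\epsilon$) are strictly feasible, so they have complementary optimal solutions $P_\epsilon$ and $Z_\epsilon$. Lemma 3.1(iii), applied to $Z_\epsilon$, gives a stabilizing $T_\epsilon$ satisfying (6). By (2), its regularized cost is $x_0^TP_\epsilon x_0$.

Again by (2), every admissible control has regularized cost at least $x_0^TPx_0$ whenever $\mathcal L(P)+\epsilon I\succeq0$. Hence $T_\epsilon$ is optimal and $P_\epsilon$ is the greatest solution.

It follows that $P_\epsilon$ is monotone in $\epsilon$ and dominates every feasible solution of (P). Its limit $P^*$ therefore exists and is the greatest feasible solution. Interchanging the infima over $\epsilon$ and over controls gives the formula for $J^*$. Finally, (7) is strong duality, since $\langle N,Z\rangle=\langle M,Z\rangle-\operatorname{tr}P^*$ for dual feasible $Z$. □

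Since $P_\epsilon\succeq P^*$, the control block of $\mathcal L(P_\epsilon)+\epsilon I$ is at least $\epsilon I$. So (6) says that $P_\epsilon$ is the stabilizing solution of the ordinary stochastic Riccati equation for (LQ$_\epsilon$), and that $T_\epsilon$ is the usual Riccati feedback.

For real $q\ge1$, consider the following statements. In each, $c$ is independent of $\delta$, $\epsilon$ and $x_0$.

**(a$_q$)** For every $\delta\in(0,1]$ and every unit vector $x_0$, some admissible control has cost at most $J^*(x_0)+\delta$ and energy at most $c\,\delta^{1-q}$.

**(b$_q$)** $\|P_\epsilon-P^*\|\le c\,\epsilon^{1/q}$ for all $\epsilon\in(0,1]$.

**(c$_q$)** For every $\delta\in(0,1]$, some feasible solution $Z$ of (D) has $\langle\mathcal L(P^*),Z\rangle\le\delta$ and $\operatorname{tr}Z\le c\,\delta^{1-q}$.

**Theorem 4.2** The statements (a$_q$), (b$_q$) and (c$_q$) are equivalent. When they hold, for each $\delta$ one stabilizing feedback meets the requirements of (a$_q$) at all unit initial states.

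**Proof.** Assume (a$_q$), and use it with tolerance $\delta/n$ at the $n$ coordinate vectors. By (2), the sum of the resulting Gramians satisfies (c$_q$). Conversely, given $Z$ as in (c$_q$), the feedback of Lemma 3.1(iv) has $\Gamma\preceq Z$ at each unit $x_0$. By (2), it satisfies (a$_q$).

If (c$_q$) holds, take $\delta=\epsilon^{1/q}$ in (7) to get (b$_q$). If (b$_q$) holds, choose $c_1\ge1$ with $\operatorname{tr}(P_\epsilon-P^*)\le c_1\epsilon^{1/q}$, and put $\epsilon=(\delta/c_1)^q$. A minimizer in (7) then has $\langle N,Z\rangle\le\delta$ and $\operatorname{tr}Z\le\delta/\epsilon=c_1^q\delta^{1-q}$. □

**Proposition 4.3** The statements of order $q=1$ are equivalent to each of the following:

(i) (LQ) is attainable;

(ii) (P) and (D) have complementary optimal solutions $P^*$ and $Z^*$.

In (ii), the state block $EZ^*E^T$ is automatically positive definite, and $Z^*E^T(EZ^*E^T)^{-1}$ is an optimal feedback.

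**Proof.** The matrices in (c$_1$) are bounded, and a limit point as $\delta\downarrow0$ gives (ii). Clearly (ii) implies (c$_1$). If (i) holds, the sum of the optimal Gramians at the coordinate vectors gives (ii). If (ii) holds, Lemma 3.1(iii) gives a stabilizing $T$ with $NT=0$, which is optimal by (2). □

In [15], admissibility means that $u$ is square integrable and $\mathbb E|x(t)|^2\to0$. With the cost read as an improper integral, Itô's formula still gives $J=x_0^TP^*x_0+\mathbb E\int_0^\infty z^TNz\,dt$. So the value is unchanged, and optimal controls satisfy $Nz=0$. Given such controls at the coordinate vectors, truncate their Gramians at a large time and add them. The sum satisfies $NZ=0$ and $\Lambda^*(Z)\prec0$, so Lemma 3.1(iii) yields an optimal feedback. The two notions of attainability therefore agree.

## 5 Reduction

We now prove (b$_q$) for $q=\kappa(n,r)$. The method is to find subspaces on which $P_\epsilon-P^*$ is small and remove them from the state space. It is in the spirit of facial reduction [5, 12]; an exact deflation for stochastic matrix inequalities with a singular control block appears in [1].

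Two features produce the sharp exponent. A noise-free block of dimension $k$ can be removed at the cost of a factor $2k$ in the order, rather than $2^k$. And once all such blocks are gone, one further square root lowers the noise rank.

### 5.1 Reduced Systems

**Definition 5.1** A *reduced system* of dimension $n$ consists of maps $E,H,G_j:\mathbb R^\nu\to\mathbb R^n$ with $E$ onto, and a $\nu\times\nu$ matrix $N\succeq0$, such that:

(R1) $\Lambda^*(Z^0)\prec0$ for some $Z^0\succeq0$;

(R2) if $X\succeq0$ and $N+\Lambda(X)\succeq0$, then $X=0$.

For $\eta>0$, an *$\eta$-solution* is a symmetric matrix $X$ with

$$0\preceq X\preceq I,\qquad S:=N+\eta I+\Lambda(X)\succeq0 .\tag{8}$$

For $a\ge1$, a subspace $\mathcal V\subseteq\mathbb R^n$ is *$a$-small* if there is a $c$ such that $|Xv|\le c\,\eta^{1/a}|v|$ for all $v\in\mathcal V$, all $\eta>0$ and all $\eta$-solutions $X$.

Only $\eta\le1$ needs to be checked, and we assume this below. Then $\|S\|\le c$. Sums of $a$-small subspaces are $a$-small, and an $a$-small subspace is $b$-small for $b\ge a$. By Lemma 3.1(iii), condition (R1) provides a stabilizing feedback.

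Given $\mathcal V$, let the columns of $U$ be an orthonormal basis of $\mathcal V^\perp$. The *quotient by $\mathcal V$* has the maps $E'=U^TE$, $H'=U^TH$, $G_j'=U^TG_j$ and the same $N$. Primes will refer to the quotient.

**Lemma 5.2** (i) The quotient is a reduced system.

(ii) If $\mathcal V$ is $a$-small and the whole state space of the quotient is $b$-small, then $\mathbb R^n$ is $ab$-small.

(iii) Passing to the quotient does not increase the noise rank. It lowers the noise rank if there is a $z$ such that the vectors $G_jz$ all lie in $\mathcal V$ and are not all zero.

**Proof.** Part (i) follows from $\Lambda'(X')=\Lambda(UX'U^T)$ and $(\Lambda')^*(Z)=U^T\Lambda^*(Z)U$.

For (ii), let $X$ be an $\eta$-solution and put $X'=U^TXU$. Since $X$ is symmetric and $\mathcal V$ is $a$-small, $\|X-UX'U^T\|\le c\eta^{1/a}$. Hence $X'$ is a $c\eta^{1/a}$-solution of the quotient. Thus $\|X'\|\le c\eta^{1/(ab)}$, and a bound of the same form holds for $X$.

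For (iii), let $\mathcal U$ be a minimizer in (3). Using the same $\mathcal U$ for the quotient gives the first claim. If $z\in\mathcal U$, then $\sum_jG_j\mathcal U$ meets $\mathcal V$ nontrivially, so its dimension drops under $U^T$. If $z\notin\mathcal U$, use $\mathcal U+\mathbb Rz$ instead. Its codimension is smaller, and $G_j'z=0$ for all $j$. □

### 5.2 Noise-Free Directions

For a reduced system, put

$$\mathcal K=\ker N\cap\bigcap_j\ker G_j .$$

In the next lemma vectors may be complex, and a star on a vector or matrix denotes the conjugate transpose.

**Lemma 5.3** Let $(E_1,E_2)$ be either $(H,E)$ or $(E,H-\lambda E)$ with $\operatorname{Re}\lambda=0$. Suppose that $z_1,\dots,z_k$ lie in the complexification of $\mathcal K$ and satisfy

$$E_1z_j=v_j,\qquad E_2z_j=v_{j-1}\qquad(1\le j\le k),\qquad v_0=0 .$$

Then the real and imaginary parts of $v_1,\dots,v_k$ span a $2k$-small subspace.

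**Proof.** First, $E_2$ is onto. This is given when $E_2=E$. In the other case, $v^*(H-\lambda E)=0$ implies

$$v^*\Lambda^*(Z^0)v=\sum_jv^*G_jZ^0G_j^Tv\ge0,$$

so $v=0$ by (R1).

Let $X$ be an $\eta$-solution, and put $\sigma_j=|S^{1/2}z_j|$. In both cases,

$$Sz_j=\eta z_j+E_1^*Xv_{j-1}+E_2^*Xv_j .\tag{9}$$

Since $E_2^*$ is injective and $\|S\|\le c$, induction on $j$ gives

$$|Xv_j|\le c\Big(\eta+\max_{i\le j}\sigma_i\Big).\tag{10}$$

Put $h_{i,j}=v_i^*Xv_j$. Multiplying (9) by $z_i^*$ gives, for $1\le i,j\le k$,

$$|h_{i,j-1}+h_{i-1,j}|\le\sigma_i\sigma_j+c\eta,\qquad \sigma_j^2\le2|h_{j-1,j}|+c\eta .$$

Apply the first inequality successively at the pairs $(j-l,j+l)$, for $l=1,\dots,\min\{j-1,k-j\}$. This moves $h_{j-1,j}$ along an antidiagonal. It ends at $h_{0,2j-1}=0$ if $2j\le k+1$, and at $h_{2j-k-1,k}$ otherwise. Consequently

$$\sigma_j^2\le c\Big(\eta+\sum_{l=1}^{\min\{j-1,k-j\}}\sigma_{j-l}\sigma_{j+l}+|Xv_{2j-k-1}|\Big),\tag{11}$$

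where the last term is omitted if $2j\le k+1$.

We solve these inequalities by comparison with a strictly log-concave sequence. Let $\theta=\eta^{1/(2k)}$, and let $\beta\ge1$ be a constant to be chosen. Put

$$w_j=\theta^{\,k+1-j}\beta^{-(k+1-j)^2}\quad(1\le j\le k+1),\qquad\mu=\max\Big\{1,\ \max_{j\le k}\frac{\sigma_j}{w_j}\Big\}.$$

The $w_j$ are nondecreasing, $w_{k+1}=1$, and $w_{j-l}w_{j+l}=\beta^{-2l^2}w_j^2$. By (10), the last term in (11) is at most $c(\eta+\mu\,w_{2j-k-1}w_{k+1})$. The product here is $w_{j-l}w_{j+l}$ with $l=k+1-j\ge1$. Hence

$$\sigma_j^2\le c_1\big(\eta+\beta^{-2}\mu^2w_j^2\big)\qquad(1\le j\le k),$$

with $c_1\ge1$ independent of $\beta$, $\eta$ and $X$.

Choose $\beta^2=2c_1$. If $\mu>1$, take $j$ with $\sigma_j=\mu w_j$. Then $\mu^2w_j^2\le2c_1\eta$, while $w_j^2\ge w_1^2=\eta\beta^{-2k^2}$. So $\mu\le c$ in all cases. Therefore $\sigma_j\le c\theta$ for $j\le k$, and (10) gives $|Xv_j|\le c\theta$. □

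Call a matrix *antistable* if all its eigenvalues have positive real parts.

**Lemma 5.4** There is a subspace $\mathcal V$, of dimension $k\ge0$ say, that is $f(k)$-small and whose quotient satisfies

$$H'z=\Theta E'z\qquad\text{for all }z\in\mathcal K\tag{12}$$

with an antistable matrix $\Theta$. Here $\mathcal K$ is the subspace defined by the original system.

**Proof.** Apply the real Kronecker canonical form [7, Chapter XII] to the pair of maps $E,H:\mathcal K\to\mathbb R^n$. It splits the domain and the target into direct sums of blocks of four types. With bases $(z_j)$ in the domain and $(v_j)$ in the target, and with $v_0=0$, these are:

1. dimensions $(p+1,p)$, $p\ge0$, with $Ez_j=v_{j-1}$ for all $j$, $Hz_j=v_j$ for $j\le p$, and $Hz_{p+1}=0$;
2. dimensions $(p,p)$, with $Ez_j=v_{j-1}$ and $Hz_j=v_j$;
3. dimensions $(p,p)$, with $E$ invertible and $H=\Theta_0E$;
4. dimensions $(p,p+1)$, $p\ge0$, with $Ez_j=v_j$ and $Hz_j=v_{j+1}$.

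In type 3 we may assume that $\Theta_0$ is Hurwitz, or has purely imaginary spectrum, or is antistable. Let $\mathcal V$ be the sum of the targets of all blocks of types 1 and 2, and of those blocks of type 3 that are not antistable.

Lemma 5.3 applies to $z_1,\dots,z_p$ in types 1 and 2. It also applies to every Jordan chain for an imaginary eigenvalue in type 3. All these chains have length at most $k$.

For a Hurwitz block, take $v$ in its target. Let $x(t)=e^{t\Theta_0}v$, and let $z(t)$ be its preimage under $E$ in the block. By (8),

$$\frac d{dt}\,x^TXx=z^T\Lambda(X)z\ge-\eta|z|^2 .$$

Integration gives $v^TXv\le c\eta|v|^2$. Since $X^2\preceq X$, this target is $2$-small. Altogether, $\mathcal V$ is $f(k)$-small.

The map $U^T$ identifies the sum of the remaining targets with the state space of the quotient. Define $\Theta$ blockwise there. On a block of type 3, use $\Theta_0$. On a block of type 4, use the companion matrix that sends $v_j$ to $v_{j+1}$ for $j\le p$ and has characteristic polynomial $(t-1)^{p+1}$. Then (12) holds on these blocks. On the other blocks both sides of (12) vanish. □

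### 5.3 Noisy Directions

**Lemma 5.5** Suppose that a reduced system of dimension $n\ge1$ satisfies $H=\Theta E$ on $\mathcal K$, with $\Theta$ antistable. Then there is a nonzero $2$-small subspace whose quotient has strictly smaller noise rank.

**Proof.** Let $\mathcal N=\mathcal K\cap\ker E\cap\ker H$. Since $E$ is onto, $\mathcal N^\perp\ne0$. All the matrices

$$tN+\Lambda(X),\qquad t>0,\quad X\succ0,$$

vanish on $\mathcal N$. None of them is positive definite on $\mathcal N^\perp$, for otherwise $X/t$ would violate (R2).

Separate this convex cone from the cone of positive definite forms on $\mathcal N^\perp$. We obtain a nonzero $Z\succeq0$, with range in $\mathcal N^\perp$, such that $t\langle N,Z\rangle+\langle X,\Lambda^*(Z)\rangle\le0$ for all $t>0$ and $X\succ0$. Hence

$$NZ=0,\qquad\Lambda^*(Z)\preceq0 .$$

Put $Y=EZE^T$ and $\mathcal V=\operatorname{range}Y$.

We claim that $G_jZ\ne0$ for some $j$. Otherwise $\operatorname{range}Z\subseteq\mathcal K$, so $HZ=\Theta EZ$ and $\Theta Y+Y\Theta^T=\Lambda^*(Z)\preceq0$. It follows that $Y\preceq e^{-t\Theta}Ye^{-t\Theta^T}$ for $t\ge0$, and so $Y=0$. Then $EZ=HZ=0$. The range of $Z$ now lies in both $\mathcal N$ and $\mathcal N^\perp$, which is impossible.

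By Lemma 3.1(ii), every $G_jZ$ has range in $\mathcal V$. Thus $\mathcal V\neq0$, and Lemma 5.2(iii) shows that the noise rank drops.

Finally, every $\eta$-solution satisfies

$$\langle S,Z\rangle=\eta\operatorname{tr}Z+\langle X,\Lambda^*(Z)\rangle\le\eta\operatorname{tr}Z .$$

Hence $\|SZ^{1/2}\|_F^2\le\|S\|\langle S,Z\rangle\le c\eta$. Since $\Lambda(X)Z^{1/2}=(S-\eta I)Z^{1/2}$, Lemma 3.2 gives $\|XY^{1/2}\|_F\le c\sqrt\eta$. So $\mathcal V$ is $2$-small. □

**Theorem 5.6** If (LQ) has state dimension $n$ and noise rank at most $r$, then (b$_q$) holds with $q=\kappa(n,r)$.

**Proof.** We show by induction on $n$ that $\mathbb R^n$ is $\kappa(n,r)$-small in every reduced system of dimension $n$ and noise rank at most $r$. For $n=0$ there is nothing to prove.

Let $n\ge1$, and take $\mathcal V$ and $k$ from Lemma 5.4. If $k=n$, we are done by (5). Otherwise, consider the quotient by $\mathcal V$ and its subspace $\mathcal K'\supseteq\mathcal K$.

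*Case 1: $\mathcal K'\ne\mathcal K$.* Any $z\in\mathcal K'\setminus\mathcal K$ meets the condition of Lemma 5.2(iii). So $k\ge1$, $r\ge1$, and the quotient has noise rank at most $r-1$. By induction and Lemma 5.2(ii), $\mathbb R^n$ is $a$-small with

$$a=f(k)\,\kappa(n-k,r-1)\le2f(k-1)\,\kappa(n-k,r-1)\le\kappa(n,r).$$

*Case 2: $\mathcal K'=\mathcal K$.* By (12), Lemma 5.5 applies to the quotient. So $r\ge1$, and a further quotient by a $2$-small subspace has dimension at most $n-k-1$ and noise rank at most $r-1$. By induction and two applications of Lemma 5.2(ii), $\mathbb R^n$ is $a$-small with

$$a=2f(k)\,\kappa(n-k-1,r-1)\le\kappa(n,r).$$

This completes the induction.

The data of (LQ), with $N=\mathcal L(P^*)$, form a reduced system. Indeed, (R1) holds because (D) is feasible, and (R2) holds because $P^*$ is the greatest feasible solution of (P). Let $\rho=\max\{1,\|P_1-P^*\|\}$ and $\epsilon\le1$. Then $X=(P_\epsilon-P^*)/\rho$ satisfies $0\preceq X\preceq I$ and

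$$N+\epsilon I+\Lambda(X)=(1-\rho^{-1})(N+\epsilon I)+\rho^{-1}(\mathcal L(P_\epsilon)+\epsilon I)\succeq0 .$$

So $X$ is an $\epsilon$-solution, and the theorem follows. □

## 6 Synthesis

We can now state the main theorem. Its last part is proved in the next section.

**Theorem 6.1** Assume that the system is mean-square stabilizable and that (P) is feasible. Let the state dimension be $n\ge1$ and the noise rank be at most $r$.

1. For every $q\ge1$, **(a$_q$)** $\Leftrightarrow$ **(b$_q$)** $\Leftrightarrow$ **(c$_q$)**, and the controls in (a$_q$) may be taken as stabilizing feedbacks (Theorem 4.2).
2. For $q=1$, these statements are equivalent to attainability, and to the existence of complementary optimal solutions of (P) and (D) (Proposition 4.3).
3. For $q=\kappa(n,r)$, all three statements are true (Theorem 5.6).
4. For every $n\ge1$ and $r\ge0$, there is a problem satisfying these assumptions for which all three statements fail whenever $q<\kappa(n,r)$. It has one Brownian motion, no control in the diffusion, and cost $\mathbb E\int_0^\infty|u|^2dt$ (Proposition 7.2).

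Parts 1 and 2 place the implications of [15, Theorem 5.1] at the end $q=1$ of a scale of equivalences. Part 3 shows that every problem satisfying the assumptions of that theorem lies on this scale, at an order that can be bounded before any SDP is solved. Part 4 shows that the bound is exact.

Some values of $\kappa(n,r)$ are listed below.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r=0$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
| $r=1$ | 2 | 4 | 8 | 16 | 32 | 48 | 72 | 96 | 128 | 160 |
| $r=2$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 384 | 576 |
| $r=n$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |

**Corollary 6.2** Among problems with $n$ states that satisfy the standing assumptions, the worst-case order is $2^n$. It is already reached with noise rank at most $\lfloor n/3\rfloor$. For noise rank at most a fixed $r$, the worst-case order is asymptotic to $\frac12\big(4n/(r+1)\big)^{r+1}$ as $n\to\infty$.

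## 7 Examples

The extremal problems alternate chains of integrators with scalar states on the boundary of mean-square stability. Nested square roots are the usual source of poor error bounds for matrix inequalities [12]. Here each square root uses one unit of noise rank, and it links two integrator chains so that their exponents multiply.

**Example 7.1** Fix $n\ge1$ and $r\ge0$. By Lemma 2.3, we can choose $s\le r$ and positive integers $k_0,\dots,k_s$ with

$$s+\sum_ik_i=n,\qquad 2^{2s+1}\prod_ik_i=\kappa(n,r)=:\kappa .$$

Let $A_k$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. Let $e_1$ and $e_k$ be the first and last coordinate vectors of $\mathbb R^k$.

The state consists of $\xi^i\in\mathbb R^{k_i}$ for $0\le i\le s$, and $y_i\in\mathbb R$ for $1\le i\le s$. The controls are scalars $v_0,\dots,v_s$ and $w_1,\dots,w_s$. Put $g_i=y_i-\xi^i_1$ for $1\le i\le s$, and $g_{s+1}=0$. The problem is

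$$
\begin{array}{lll}
\min&\mathbb E\displaystyle\int_0^\infty\Big(\sum_iv_i^2+\sum_iw_i^2\Big)dt\\[2mm]
\text{s.t.}&d\xi^i=(A_{k_i}\xi^i+e_{k_i}v_i)\,dt+e_{k_i}\,g_{i+1}\,dW,&0\le i\le s,\\[1mm]
&dy_i=(-\tfrac12y_i+\xi_1^i+w_i)\,dt+g_i\,dW,&1\le i\le s .
\end{array}
$$

There is one Brownian motion, and the diffusion depends only on $g_1,\dots,g_s$. So the noise rank is at most $s$. The matrix $P=0$ is feasible for (P).

**Proposition 7.2** The system in Example 7.1 is stabilizable, $P^*=0$, and $\|P_\epsilon\|\ge c\,\epsilon^{1/\kappa}$ for all small $\epsilon>0$.

**Proof.** For $a>0$, let $\Pi_k(a)\succ0$ be the stabilizing solution of the deterministic Riccati equation

$$A_k^T\Pi+\Pi A_k+a\,e_1e_1^T=\Pi e_ke_k^T\Pi .$$

It exists because the integrator chain is controllable from $e_k$ and observable from its first coordinate [11]. Rescaling time gives

$$\Pi_k(a)_{jl}=\Pi_k(1)_{jl}\;a^{(2k+1-j-l)/(2k)} .$$

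In particular, $\Pi_k(a)\to0$ as $a\to0$, and its last diagonal entry is $\pi_ka^{1/(2k)}$ with $\pi_k>0$.

For positive parameters $a_0,\dots,a_s$ and $p_1,\dots,p_s$, define a block diagonal matrix $P$ by

$$x^TPx=\sum_{i=0}^s(\xi^i)^T\Pi_{k_i}(a_i)\,\xi^i+\sum_{i=1}^sp_iy_i^2 .$$

Put $b_i=\pi_{k_i}a_i^{1/(2k_i)}$ and $\ell_i=e_{k_i}^T\Pi_{k_i}(a_i)\xi^i$. The drift of $y_i^2$ is $2y_iw_i+(\xi_1^i)^2$. Completing squares therefore gives

$$
\begin{aligned}
z^T\mathcal L(P)z={}&\sum_{i=0}^s(v_i+\ell_i)^2+\sum_{i=1}^s(w_i+p_iy_i)^2-a_0(\xi_1^0)^2\\
&+\sum_{i=1}^s\Big[b_{i-1}(y_i-\xi_1^i)^2-p_i^2y_i^2+(p_i-a_i)(\xi_1^i)^2\Big].
\end{aligned}\tag{13}
$$

*Stabilizability.* Use the feedback $v_i=-\ell_i$, $w_i=-p_iy_i$. The closed loop is block triangular in the order $\xi^s,y_s,\xi^{s-1},\dots,y_1,\xi^0$. Its diagonal blocks are of two kinds: noise-free Hurwitz systems, and scalar systems $dy=-(\frac12+p_i)y\,dt+y\,dW$, whose second moments decay like $e^{-2p_it}$. A stable block driven by square-integrable drift and diffusion inputs has a square-integrable state [13, Lemma 2.3]. Applying this block by block shows that the feedback is stabilizing.

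*The value is zero.* Given $a_0$, choose recursively $p_i^2=2b_{i-1}$ and $a_i=p_i+2b_{i-1}$. Since $(y-\xi)^2\le2y^2+2\xi^2$, each bracket in (13) is nonpositive. By (2), the feedback above costs at most $x_0^TPx_0$. As $a_0\to0$, all parameters tend to zero, and so does $P$. The cost is nonnegative, so $P^*=0$.

*The lower bound.* Now take $a_0=\epsilon$, and choose recursively $p_i^2=b_{i-1}/2$ and $a_i=p_i/2$. Since $(y-\xi)^2\ge\frac12y^2-\xi^2$, the $i$-th bracket in (13) is at least $(p_i/2-2p_i^2)(\xi_1^i)^2$. This is nonnegative for small $\epsilon$. Hence $\mathcal L(P)+\epsilon I\succeq0$, and $P_\epsilon\succeq P$ by Proposition 4.1. The recursion reads

$$b_0=\pi_{k_0}\epsilon^{1/(2k_0)},\qquad b_i=\pi_{k_i}(b_{i-1}/8)^{1/(4k_i)} .$$

Since $2k_0\prod_{i\ge1}4k_i=\kappa$, we conclude that $\|P_\epsilon\|\ge b_s=c\,\epsilon^{1/\kappa}$. □

Thus (b$_q$) fails for every $q<\kappa$, which completes the proof of Theorem 6.1.

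## 8 $\epsilon$-Approximation

We keep the standing assumptions and write $\kappa=\kappa(n,r)$. Let $u^\epsilon$ be the control generated by the Riccati feedback $T_\epsilon$. Its asymptotic optimality is [15, Theorem 7.2]. The next theorem gives the exact worst-case rate.

**Theorem 8.1** For $0<\epsilon\le1$,

$$0\le J(x_0,u^\epsilon)-J^*(x_0)\le c\,\epsilon^{1/\kappa}|x_0|^2 .$$

In Example 7.1, the largest loss over unit initial states is at least a positive multiple of $\epsilon^{1/\kappa}$ for all small $\epsilon$.

**Proof.** The upper bound follows from $J(x_0,u^\epsilon)\le x_0^TP_\epsilon x_0$ and Theorem 5.6.

In the example, $\gamma(\epsilon):=\operatorname{tr}(P_\epsilon-P^*)$ lies between $c_1\epsilon^{1/\kappa}$ and $c_2\epsilon^{1/\kappa}$ for small $\epsilon$, with $c_1,c_2>0$. Let $Z$ be the sum of the Gramians of $T_\epsilon$ at the coordinate vectors. Then $Z$ is dual feasible, $\langle N,Z\rangle$ is the sum of the $n$ losses, and $\langle N,Z\rangle+\epsilon\operatorname{tr}Z=\gamma(\epsilon)$. For $0<t<1$, (7) gives

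$$\gamma(t\epsilon)\le\langle N,Z\rangle+t\epsilon\operatorname{tr}Z\le\langle N,Z\rangle+t\gamma(\epsilon).$$

Hence $\langle N,Z\rangle\ge(c_1t^{1/\kappa}-c_2t)\,\epsilon^{1/\kappa}$. Since $\kappa\ge2$, the coefficient is positive for a small fixed $t$. □

The upper bound persists when the model is known only approximately. The approximate model below need not have a feasible primal SDP, and its noise rank may exceed $r$.

**Theorem 8.2** There are constants $c_0,h_0,c>0$, depending on the true data, with the following property. Let $0<h\le h_0$, and let $\tilde H$, $\tilde G_j$ and $\tilde M=\tilde M^T$ be within distance $h$ of $H$, $G_j$ and $M$. Then the problem with dynamics $\tilde H,\tilde G_j$ and weight $\tilde M+c_0hI$ has a stabilizing Riccati solution $\tilde P$, and

$$0\preceq\tilde P-P^*\preceq c\,h^{1/\kappa}I .$$

Its Riccati feedback $\tilde T$ stabilizes the true system, and its true cost is at most $J^*(x_0)+c\,h^{1/\kappa}|x_0|^2$.

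**Proof.** Fix a stabilizing feedback for the true system. For small $h$ it also stabilizes the approximate system. Its cost there, with any weight $\tilde M+\epsilon I$ where $0\le\epsilon\le1$, is at most $\rho|x_0|^2$ for a fixed $\rho\ge\|P^*\|$.

Choose $c_0$ so that $\|\tilde{\mathcal L}(P)-\mathcal L(P)\|\le c_0h/2$ whenever $\|P\|\le\rho$ and $h\le1$. Put $\epsilon=c_0h$, and take $h_0$ small enough that $3\epsilon/2\le1$.

We have $\tilde{\mathcal L}(P^*)+\frac\epsilon2I\succeq0$. So Proposition 4.1 applies to the approximate system with weight $\tilde M+\frac\epsilon2I$ and regularization $\epsilon/2$. It yields $\tilde P$ and $\tilde T$, with $P^*\preceq\tilde P\preceq\rho I$. In particular $\|\tilde P\|\le\rho$. By the choice of $c_0$ and (6),

$$\mathcal L(\tilde P)+\tfrac{3\epsilon}2I\succeq0,\qquad\tilde T^T\big(\mathcal L(\tilde P)+\tfrac\epsilon2I\big)\tilde T\preceq0 .$$

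The first inequality gives $\tilde P\preceq P_{3\epsilon/2}$, so Theorem 5.6 bounds $X:=\tilde P-P^*$ as claimed. Along the true closed loop $z=\tilde Tx$, the second inequality and Itô's formula give

$$\mathbb E\,x(t)^TXx(t)+\mathbb E\int_0^tz^T\big(N+\tfrac\epsilon2I\big)z\,d\tau\le x_0^TXx_0 .$$

Since $X\succeq0$ and $N\succeq0$, the energy is finite, so $\tilde T$ is stabilizing. By (2), its loss is at most $x_0^TXx_0$. □

## 9 Conclusions

For stabilizable problems with a feasible primal SDP, the link between optimal control and complementary duality persists in quantitative form when no optimal control exists. The energy needed for near-optimality, the convergence of the regularized Riccati solutions, and the growth of nearly complementary dual solutions are governed by the same order. Over all such problems with $n$ states and noise rank at most $r$, the worst order is exactly $\kappa(n,r)$.

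The constants in our estimates depend on the data, and we have not bounded them. Also, the extremal examples use up to $2r+1$ controls. The upper bound holds for any number of controls, but we do not know the exact worst case when that number is restricted further.
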